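\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\Cech}{\check C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dc}{d_{\rm cell}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\unsat}{\operatorname{unsat}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\para}[1]{\medskip\noindent\textbf{\textsf{#1}}}

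\title{The Sample Complexity of Approximate Homotopy Inference\\ Depends on the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling theorems of Niyogi et al.\ (2008) and of Wang and Wang (2018) recover the homotopy type of a manifold, without or with boundary, from about $K\log K$ random points, where $K$ is the volume measured at the scale of the reach. They need the sample to cover the manifold, and they do not involve the ambient dimension $N$. We ask how many noise-free points are needed to recover the homotopy type up to attaching and removing $\eps K$ cells. We consider spaces of bounded local geometry in which every unit ball has mass at least $1/K$. For $K$ and $N$ above a constant and small $\eps\ge 1/K$, the answer is of order
\[
K\log(1/\eps)\,\min\{1,\Xi/\log K\},\qquad \Xi=(N/\eps)^{\Theta(N)} .
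\]
For nearly uniform measures it is of order $K^{1-1/\Xi}\log(1/\eps)$. Thus, for fixed small $\eps$, there is a critical ambient dimension of order $\log\log K/\log\log\log K$. Below it, a sample that misses almost all of the space suffices. Above it, no method beats a union of balls by more than a constant factor. The lower bounds hold for connected smooth $3$-manifolds with boundary, even when the integral homology is known in advance.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A basic task of \emph{topological inference} is to recover the homotopy type of a space $X\subset\R^N$ from random points on it. Niyogi et al.~\cite{NSW} showed that a union of balls around the points does this for a closed submanifold. Take a small fixed fraction of the reach as the unit of length, and suppose that every unit ball centered on $X$ has probability at least $1/K$. Then $O(K\log K)$ points are enough. For the uniform measure, $K$ is comparable to the volume of $X$. The bound does not involve $N$, which is one of the reasons for its appeal in data analysis.

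Wang and Wang~\cite{WW} proved such a theorem for manifolds with boundary. Sampling conditions for sets with singularities are due to Chazal et al.~\cite{CCL}, Attali et al.~\cite{ALS} and Kim et al.~\cite{Kim}, and the optimal condition for unions of balls on sets of positive reach is in~\cite{Tight}. All these results require the sample to be dense in $X$. For exact recovery this cannot be avoided, since one unsampled spot may hide a hole; see the lower bounds of Balakrishnan et al.~\cite{Bal1,Bal2}.

Wang and Wang observe that their sample size, which has to secure a deformation retraction, is far more than weaker conclusions seem to need. They also ask for sampling conditions for stratified spaces. This raises a question that the lower bounds for exact recovery leave open. A space of size $K$ is built from $O(K)$ cells. How many points does it take to get the homotopy type right except for $\eps K$ of them?

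In this paper we answer the question as a joint function of $K$, $\eps$ and $N$, up to constant factors and a constant in one exponent (Theorem~\ref{main}). The answer depends strongly on $N$, although there is no noise and the intrinsic dimension may be fixed. In low ambient dimension, $o(K)$ points suffice. Once $N$ exceeds a very slowly growing function of $K$, the union of balls is optimal at every small accuracy.

The upper bound (Theorem~\ref{upper}) cuts $X$ into small pieces and estimates how many pieces of each combinatorial type a much larger sample would show. Describing a graph by such a census is the idea of Newman and Sohler~\cite{NS}. Their algorithm may explore whole neighborhoods, whereas our sample may never contain a complete piece. We predict the census by analytic continuation in the sample size. For counting species this goes back to Good and Toulmin~\cite{GT}; the gain of a factor $\log K$ is due to~\cite{VV,WY,OSW}, and a complex-analytic treatment is in~\cite{PW}. The new step is a bound for complex thinnings of adaptive geometric procedures (Lemma~\ref{thin}).

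The lower bound (Theorem~\ref{lower}) writes a system of linear equations over $\F_2$ into the cup product of a $3$-manifold with boundary. Small subsystems say nothing about whether the system is solvable, as in the work of Bogdanov et al.~\cite{BOT} on property testing. We build the system from expander codes~\cite{SS} and a zig-zag product~\cite{RVW}, in such a way that the manifold fits in $\R^N$ with a fixed reach. Subdividing edges to obtain thick embeddings is an idea of Kolmogorov and Barzdin, see~\cite{GG}, and was used for codes in~\cite{Por}.

The closest earlier results concern numerical invariants. Elek~\cite{Elek} estimates the real Betti numbers of a bounded-degree complex by inspecting full neighborhoods of random vertices. Klusowski and Wu~\cite{KW} estimate the number of components of a chordal graph from a random induced subgraph. The support size problem of~\cite{VV,WY} is the zero-dimensional case of our question. We know of no earlier bounds for approximate recovery of the homotopy type. The obstruction that we find is invisible to homology, because all our hard examples have the same homology groups.

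\para{Result at a glance.}
Fix a small $\eps$, and consider noise-free samples from the spaces of bounded local geometry defined in Section~\ref{sec:prelim}. If $N$ is fixed, then $O(K/\log K)$ points determine the homotopy type up to $\eps K$ cells, and $O(K^{1-\gamma})$ points suffice for some $\gamma>0$ if the measure is nearly uniform. If $N$ is at least a large constant times $\log\log K/\log\log\log K$, then $\Theta(K\log(1/\eps))$ points are necessary and sufficient, already for uniform measures on $3$-manifolds with boundary. These are statements about sample size. Our constants are large, and we make no claim about running time.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basics on sampled spaces}\label{sec:spaces}

We write $B_r(x)$ for a closed Euclidean ball and $Q^r=\bigcup_{x\in Q}B_r(x)$ for an offset. A set is \emph{$r$-separated} if its distinct points are at distance greater than $r$. Logarithms are natural.

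Fix a radius $\rho\ge10$ and a positive integer $D$. The letters $c,C$ denote positive constants that depend only on $\rho$ and $D$ and may change from line to line. Let $\cP=\cP(K,N)$ be the class of Borel probability measures $P$ on $\R^N$ whose support $X$ is compact and satisfies, for all $x\in X$,
\begin{align}
&P(B_1(x))\ge 1/K, \label{c1}\\
&\text{every $1$-separated subset of $X\cap B_{2\rho+2}(x)$ has at most $D$ points}, \label{c2}\\
&Q^\rho\simeq X\ \text{ for every finite $Q\subset X$ with $X\subset Q^5$}. \label{c3}
\end{align}
The subclass $\cU=\cU(K,N)$ of \emph{nearly uniform} measures is defined by the further condition
\begin{equation}\label{c4}
P(B_1(x))\le D/K\qquad\text{for all }x\in X.
\end{equation}

These conditions hold in the usual settings after a choice of unit. We recall Federer's criterion~\cite[Theorem 4.18]{Fed}: a closed set $X$ has reach at least $\tau$ if and only if
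\begin{equation}\label{federer}
\operatorname{dist}\big(y-x,\operatorname{Tan}(X,x)\big)\le \|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in X.
\end{equation}
Put $\tau_\rho=2(2\rho+2)^2$, and let $X$ be a compact smooth $k$-manifold, possibly with boundary or corners, of reach at least $\tau_\rho$. By \eqref{federer}, the set $X\cap B_{2\rho+2}(x)$ lies within $1/4$ of a $k$-plane through $x$. A $1$-separated subset projects to a $\frac12$-separated one, so \eqref{c2} holds for $D\ge(8\rho+9)^k$. By \cite[Proposition 5]{Tight}, if $\reach(X)\ge R$ and $Q\subset X\subset Q^\eta$ with $\eta\le(\sqrt2-1)R$, then $Q^{(R+\eta)/2}$ deformation retracts to $X$. Taking $\eta=5$ and $R=2\rho-5$ gives \eqref{c3}.

If $X$ has no corners and $\reach(\partial X)\ge\tau_\rho$ as well, the volumes of unit balls in $X$ lie between two positive constants depending on $k$~\cite{AAL}. So for large $D$ the uniform measure, which is the model of~\cite{WW}, belongs to $\cU$ with $K$ proportional to $\vol(X)$.

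Singular spaces are also allowed. By \cite[Theorem 4.6]{CCL} and \cite[Theorem 12]{Kim}, Condition \eqref{c3} holds if $\rho\ge20/\mu^2$ and the $\mu$-reach of $X$ exceeds $\rho+15$.

\subsection{The cell distance}

Let $X$ and $Y$ have the homotopy types of finite CW complexes, possibly empty. Their \emph{cell distance} $\dc(X,Y)$ is the least $m$ for which there is a sequence of such spaces $X\simeq X_0,X_1,\dots,X_m\simeq Y$ in which, of any two consecutive terms, one is homotopy equivalent to the other with one cell attached. Attaching a $0$-cell means adding a point.

This is a metric on homotopy types. The distance from a simplicial complex to a subcomplex is at most the number of simplices removed. Over every field the Betti numbers satisfy $\sum_j|b_j(X)-b_j(Y)|\le\dc(X,Y)$. We will see in Lemma~\ref{lipschitz} that $\dc$ also controls cup products.

An \emph{estimator} takes $n$ independent points with law $P$ and returns a finite simplicial complex $\widehat X$. It may be randomized and may depend on $K,N,\eps,\rho,D$. For a class $\mathcal C$ of measures, $n^*(\mathcal C,\eps)$ is the least $n$ for which some estimator satisfies
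\begin{equation}\label{success}
\Pr\big(\dc(\widehat X,X)<\eps K\big)\ge 3/4\qquad\text{for every }P\in\mathcal C .
\end{equation}
The case $\eps=1/K$ is exact recovery of the homotopy type.

\section{The main results}\label{sec:results}

\begin{theorem}\label{main}
Let $\rho\ge10$, and let $D$ be sufficiently large in terms of $\rho$. There are $c,C>0$ such that, for $K\ge C$, $N\ge C$ and $1/K\le\eps\le c$,
\begin{align}
c\,K\log\tfrac1\eps\,\min\Big\{1,\frac{\Xi_-}{\log K}\Big\}\ \le\ & n^*(\cP,\eps)\ \le\ C\,K\log\tfrac1\eps\,\min\Big\{1,\frac{\Xi_+}{\log K}\Big\},\label{mainP}\\
c\,K^{1-1/\Xi_-}\log\tfrac1\eps\ \le\ & n^*(\cU,\eps)\ \le\ C\,K^{1-1/\Xi_+}\log\tfrac1\eps,\label{mainU}
\end{align}
where $\Xi_-=(N/\eps)^{N/128}$ and $\Xi_+=(N/\eps)^{CN}$.
\end{theorem}

We prove the two directions separately, each in a slightly stronger form.

\begin{theorem}\label{upper}
The upper bounds in \eqref{mainP} and \eqref{mainU} hold for every $\rho\ge10$ and $D\ge1$, and all $K\ge2$, $N\ge1$ and $0<\eps\le1/2$.
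\end{theorem}

\begin{theorem}\label{lower}
For parameters as in Theorem~\ref{main}, there is a finite family of compact connected smooth $3$-manifolds $M\subset\R^N$ with nonempty boundary, with $\reach(M),\reach(\partial M)\ge\tau_\rho$ and with the same integral homology groups, that has the following property. The lower bound in \eqref{mainP} holds for the measures in $\cP$ whose support is in the family. The uniform measures on the members of the family belong to $\cU$, and the lower bound in \eqref{mainU} holds for them.
\end{theorem}

Comparing $\Xi_\pm$ with $\log K$ shows when the coverage barrier can be broken.

\begin{corollary}\label{critical}
Let $\rho,D$ be as in Theorem~\ref{main}. There are $c,C>0$ such that the following hold as $K\to\infty$.
\begin{enumerate}
\item Fix $0<\eps\le c$ and put $N_K=\log\log K/\log\log\log K$. If $N\le cN_K$, then $n^*(\cP,\eps)=o(K)$. If $N\ge CN_K$, then both $n^*(\cP,\eps)$ and $n^*(\cU,\eps)$ are $\Theta(K\log(1/\eps))$.
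\item Fix $N\ge C$. If $(\log K)^{-c/N}\le\eps\le1/2$, then $n^*(\cP,\eps)=o(K)$. If $1/K\le\eps\le(\log K)^{-128/N}$, then both quantities are $\Theta(K\log(1/\eps))$.
\end{enumerate}
\end{corollary}

Indeed, $\Xi_+\le\sqrt{\log K}$ in the first case of each part, and $\Xi_-\ge\log K$ in the second. The next example shows how far Theorem~\ref{upper} reaches beyond the known sampling conditions.

\begin{example}
Fix $N$ and $\eps$, and let $P\in\cU$ be the uniform measure on a manifold with boundary, such as a porous solid with a number of tunnels proportional to its volume. Theorem~\ref{upper} uses $n=O(K^{1-1/\Xi_+})$ points. By \eqref{c2} and \eqref{c4}, a ball of radius $2\rho$ centered on $X$ has mass at most $D^2/K$. So the $\rho$-offset of the sample has mass at most $nD^2/K\to0$, and each of its balls is isolated with probability tending to one. No density condition of \cite{NSW,WW,CCL,ALS,Kim,Tight} holds at this scale. The sample nevertheless determines the homotopy type up to $\eps K$ cells.
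\end{example}

\section{Proofs of the main results}\label{sec:proofs}

Lemmas \ref{net}--\ref{predict} lead to Theorem~\ref{upper}, and Lemmas \ref{lipschitz}--\ref{testing} lead to Theorem~\ref{lower}. The two parts are independent, and their auxiliary notation is separate.

\subsection{Nets}

Let $P\in\cP$. Fix a maximal $2$-separated set $Z\subset X$ and a maximal $1$-separated set $Y\subset X$. Then $|Z|\le K$ by \eqref{c1}, and $|Y|\le DK$ by \eqref{c2}. Partition $X$ into Borel \emph{patches} $X_y\subset B_1(y)$, $y\in Y$. These objects are used only in the analysis.

For a $2$-separated set $Q\subset X$, let $\Cech(Q)$ be the nerve of the balls $B_\rho(q)$, $q\in Q$. It has at most $K$ vertices. By \eqref{c2}, each vertex has fewer than $D$ neighbors and lies in at most $2^D$ simplices. Let $\miss(Q)$ be the number of points of $Z$ outside $Q^3$.

\begin{lemma}\label{net}
We have $\dc(\Cech(Q),X)\le2^D\miss(Q)$. Consequently $n^*(\cP,\eps)\le CK\log(1/\eps)$ for $\eps\le1/2$.
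\end{lemma}

\begin{proof}
The set $Q'=Q\cup(Z\setminus Q^3)$ is $2$-separated, and $X\subset(Q')^5$. So $\Cech(Q')\simeq X$ by \eqref{c3} and the nerve theorem. Removing at most $2^D\miss(Q)$ simplices from it gives $\Cech(Q)$.

Now let $Q$ be a maximal $2$-separated subset of a sample of size $n$. If $B_1(z)$ contains a sample point, then $z\in Q^3$. Hence $\E\miss(Q)\le Ke^{-n/K}$, and Markov's inequality gives \eqref{success} for $n\ge K\log(2^{D+2}/\eps)$.
\end{proof}

We need a net that is selected locally, and we use repeated Mat\'ern thinning. Fix an integer $T\ge1$. A \emph{marked set} $S$ is a finite set of points of $\R^N$ carrying distinct marks in $[0,T)$; locations may repeat. Points with smaller marks are \emph{earlier}, and those with marks in $[i-1,i)$ form \emph{round} $i$. Put $Q_0=\emptyset$. A point of round $i$ is \emph{active} if it lies outside $Q_{i-1}^2$. We form $Q_i$ by adding to $Q_{i-1}$ each active point of round $i$ that has no earlier active point of round $i$ within distance $2$. The set $Q(S)=Q_T$ is $2$-separated.

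Let $S_\lambda$ be a Poisson process of intensity $\lambda P$ with independent uniform marks.

\begin{lemma}\label{rounds}
$\E\miss(Q(S_{TK}))\le DK/T$.
\end{lemma}

\begin{proof}
Let $z\in Z$ and $m_z=P(B_3(z))\ge1/K$. The rounds are independent Poisson processes of intensity $KP$. In each round, the probability that $B_3(z)$ receives a point and that the earliest such point $x$ lies in $B_1(z)$ is
\[
(1-e^{-Km_z})\,P(B_1(z))/m_z\ \ge\ 1/(2Km_z).
\]
In that event $x$ is either inactive or selected, because $B_2(x)\subset B_3(z)$. In both cases $z\in Q(S_{TK})^3$. So $z$ is missed with probability at most $\exp(-T/(2Km_z))\le Km_z/T$. Finally $\sum_zm_z\le D$ by \eqref{c2}.
\end{proof}

A \emph{search} in a marked set names a Borel subset of $\R^N\times[0,T)$ and returns the earliest point in it, or reports that there is none.

\begin{lemma}\label{search}
Let $y\in Y$, and suppose that at most $V$ patches meet $B_{R+4T}(y)$. For marked sets $S$ on $X$, the set $Q(S)\cap B_R(y)$ is determined by at most $2TV$ adaptively chosen searches inside $B_{R+4T}(y)$.
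\end{lemma}

\begin{proof}
Put $R_i=R+4(T-i)$ and suppose that $Q_{i-1}\cap B_{R_{i-1}}(y)$ is known. Then we know which locations in $B_{R_i+2}(y)$ are active in round $i$. For each patch meeting $B_{R_i}(y)$, search the intersection for its earliest active point $x$ of round $i$. Patches have diameter at most $2$, so no other point of the intersection can be selected in this round. A second search, for the earliest active point of round $i$ in $B_2(x)$, decides whether $x$ is selected. This determines $Q_i\cap B_{R_i}(y)$.
\end{proof}

\subsection{Predicting a larger sample}

For a function $\xi$ of marked sets and $z\in\mathbb C$, put
\[
\Theta_z\xi(S)=\sum_{S'\subset S}z^{|S'|}(1-z)^{|S\setminus S'|}\,\xi(S').
\]
For $z\in[0,1]$ this is the mean of $\xi$ after each point is kept with probability $z$. The bounds in the next lemma do not depend on the number of points. This is what lets us handle measures with no upper bound on the density.

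\begin{lemma}\label{thin}
Let $|\xi|\le1$, and suppose that $\xi$ is determined by at most $J$ adaptive searches.
\begin{enumerate}
\item If $|1-z|<1$, then $|\Theta_z\xi(S)|\le\big(|z|/(1-|1-z|)\big)^J$ for every $S$.
\item The function $g(\lambda)=\E\xi(S_\lambda)$ extends to an entire function, and $\E\Theta_z\xi(S_\lambda)=g(z\lambda)$.
\item If $\re\zeta>0$, then $|g(\zeta)|\le(|\zeta|/\re\zeta)^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $S$. A search in an unknown subset $S'\subset S$ can be carried out by going through the relevant points of $S$ in order, asking whether each belongs to $S'$, and stopping at the first that does. We never repeat a question. Thus $\xi(S')$ is computed by a decision tree in which each leaf is reached by $i\le J$ positive answers and some number $j$ of negative answers. The total weight in $\Theta_z\xi(S)$ of the subsets reaching that leaf is $z^i(1-z)^j$. Put $p=1-|1-z|$, so that $0<p\le|z|$. Then
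\[
|\Theta_z\xi(S)|\le\sum_{\rm leaves}|z|^i(1-p)^j\le(|z|/p)^J\sum_{\rm leaves}p^i(1-p)^j=(|z|/p)^J .
\]

(2) Let $e_j\in[-1,1]$ be the mean of $\xi$ on $j$ independent marked points. Then $g(\lambda)=e^{-\lambda}\sum_je_j\lambda^j/j!$ is entire, and by absolute convergence
\[
\E\Theta_z\xi(S_\lambda)=e^{-\lambda}\sum_{i,j\ge0}\frac{((1-z)\lambda)^i}{i!}\frac{(z\lambda)^j}{j!}e_j=g(z\lambda).
\]

(3) Apply (1) and (2) with $z=\zeta/\lambda$ and let $\lambda\to\infty$.
\end{proof}

\begin{lemma}\label{predict}
Let $R\ge1$ and $V=(4R+16T+1)^N$. Let $W\ge100\,DTV$ be an integer with $\log K\ge W^3$. Let $f$ be a known function of marked sets. Suppose that on $X$ it can be written as $f=\sum_{y\in Y}\xi_y$, where $|\xi_y|\le1$ and $\xi_y(S)$ depends only on $Q(S)\cap B_R(y)$. Put $F=\E f(S_{TK})$. Then $\E|f(S_{TK})-F|\le e^{-3W}K$. Moreover there is a function $\hat f$, not depending on $P$, such that
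\[
\E|\hat f(S_\lambda)-F|\le e^{-3W}K,
\]
where $\lambda=40\,WTK/\log K$ for the class $\cP$, and $\lambda=TK^{1-1/(48W)}$ for the class $\cU$.
\end{lemma}

\begin{proof}
Put $A_y=B_{R+4T}(y)$. By a volume comparison, a ball of radius $2R+8T$ contains at most $V$ points of $Y$. So $A_y$ meets at most $V$ patches and at most $V$ of the balls $A_{y'}$. By Lemma~\ref{search}, $\xi_y$ is determined by $J=2TV\le W$ searches inside $A_y$. A Poisson process is independent on disjoint sets. So, for any variables $\eta_y$ depending only on the points in $A_y$,
\begin{equation}\label{var}
\E\Big|\sum_y(\eta_y-\E\eta_y)\Big|^2\le V|Y|\max_y\E|\eta_y|^2\le WK\max_y\E|\eta_y|^2 .
\end{equation}
The first claim follows, since $\sqrt{WK}\le e^{-3W}K$.

\emph{The class $\cP$.} Put $w_0=\lambda/(TK)=40W/\log K\le1/2$ and $a=\frac14\log K$. We use a Carleman-type formula, integrating upward:
\[
\hat f(S)=\int_{\re w=1}\Theta_{1/w}f(S)\,\kappa(w)\,dw,\qquad
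\kappa(w)=\frac{e^{a(w-w_0)}}{2\pi i\,(w-w_0)}\Big(\frac{w_0}{w}\Big)^{J+1}.
\]
This is linear in $f$, so $\hat f=\sum_y\hat\xi_y$, and $\hat\xi_y$ depends only on the points in $A_y$. If $\re w=1$, then $|1-1/w|^2=1-|w|^{-2}$. So Lemma~\ref{thin}(1) gives $|\Theta_{1/w}\xi_y|\le(2|w|)^J$. Also $|w-w_0|\ge|w|/2$ on this line. The integrand for $\hat\xi_y$ is therefore at most $e^a/(2\pi|w|^2)$ in modulus, and $|\hat\xi_y|\le e^a=K^{1/4}$.

With $g_y$ as in Lemma~\ref{thin}(2), we have $\E\hat\xi_y(S_\lambda)=\int_{\re w=1}g_y(\lambda/w)\kappa(w)\,dw$. By Lemma~\ref{thin}(3), $|g_y(\lambda/w)|\le(|w|/\re w)^J$. So the integrand is $O(|w|^{-2})$ in the strip $w_0/2\le\re w\le1$, and we may move the contour to the left edge. The pole at $w_0$ contributes $g_y(TK)$. On the left edge $|w-w_0|=|w|$, so the remaining integral is at most
\[
2^Je^{-aw_0/2}\int_{\re w=w_0/2}\frac{w_0\,|dw|}{2\pi|w|^2}=2^Je^{-5W}.
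\]
Summing over $y$ and using \eqref{var},
\[
\E|\hat f(S_\lambda)-F|\le DK2^We^{-5W}+\sqrt W K^{3/4}\le e^{-3W}K .
\]

\emph{The class $\cU$.} Put $t=TK/\lambda=K^{1/(48W)}$ and $f^\flat(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f(S')$, so that $f(S)=\sum_{S'\subset S}f^\flat(S')$. Define
\[
\hat f(S)=\sum_{S'\subset S,\ |S'|\le12W}t^{|S'|}f^\flat(S').
\]
Again $\hat f=\sum_y\hat\xi_y$. We have $|\xi_y^\flat(S')|\le2^{|S'|}$, and $\xi_y^\flat(S')=0$ unless all points of $S'$ lie in $A_y$. By \eqref{c4}, $u_y:=TK\,P(A_y)\le TDV\le W$. Let $e_j^\flat$ be the mean of $\xi_y^\flat$ on $j$ independent marked points conditioned to lie in $A_y$. Then $\E\xi_y(S_{TK})=\sum_je_j^\flat u_y^j/j!$, and $\E\hat\xi_y(S_\lambda)$ is the same series restricted to $j\le12W$. They differ by at most
\[
\sum_{j>12W}(2W)^j/j!\le e^{-12W}e^{2eW}\le e^{-6W}.
\]
Also $|\hat\xi_y|\le t^{12W}3^{n_y}$, where the number $n_y$ of points in $A_y$ is Poisson with mean at most $W$. So $\E|\hat\xi_y|^2\le K^{1/2}e^{8W}$. By \eqref{var}, the mean error is at most $DKe^{-6W}+\sqrt We^{4W}K^{3/4}\le e^{-3W}K$.
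\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Put
\[
T=\lceil100\cdot2^DD/\eps\rceil,\quad h=2\rho\sqrt N\,T,\quad R=\lceil h\sqrt N\rceil+1,\quad W=100\cdot2^DDTV^2,
\]
with $V$ as in Lemma~\ref{predict}. Then $W^4\le\Xi_+$ for a suitable $C$. If $\log K<W^3$, both bounds follow from Lemma~\ref{net}. So assume $\log K\ge W^3$.

Partition $\R^N$ into half-open cubes of side $h$, shifted uniformly at random. Let $\Cech'(Q)\subset\Cech(Q)$ consist of the simplices whose vertices lie in one cube. It is a disjoint union of \emph{pieces}, one for each cube that meets $Q$. A piece has at most $V$ vertices and at most $2^DV\le W$ simplices, each with at most $D$ vertices. So its isomorphism type belongs to a fixed list of at most $(V+1)^{D2^DV}\le e^W$ types.

For a type $\Sigma$ in this list, let $f_\Sigma(S)$ be the number of pieces of $\Cech'(Q(S))$ of that type. A patch contains at most one point of $Q(S)$. Let $\xi_y(S)$ be the reciprocal of the number of vertices of $\Sigma$ if $X_y$ contains a vertex of a piece of type $\Sigma$, and $0$ otherwise. Then $f_\Sigma=\sum_y\xi_y$, and Lemma~\ref{predict} applies for each position of the grid. Let $m_\Sigma$ be a nonnegative integer nearest to $\hat f_\Sigma(S_\lambda)$. The estimate $\widehat X$ is the disjoint union of $m_\Sigma$ copies of each $\Sigma$.

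For the analysis let $Q=Q(S_{TK})$ come from an independent process. Since $f_\Sigma(S_{TK})$ is a nonnegative integer, rounding at most doubles the distance to it. Lemma~\ref{predict} gives
\[
\E\,\dc(\widehat X,\Cech'(Q))\le e^W\cdot W\cdot4e^{-3W}K\le\eps K/100 .
\]
The complex $\Cech(Q)$ has at most $DK$ edges. Each lies in at most $2^D$ simplices and is cut by the grid with probability at most $2\rho\sqrt N/h=1/T$. Hence $\E\,\dc(\Cech'(Q),\Cech(Q))\le\eps K/100$. Lemmas \ref{net} and \ref{rounds} give $\E\,\dc(\Cech(Q),X)\le\eps K/100$. So $\dc(\widehat X,X)<\eps K$ with probability at least $0.97$.

From $n=\lceil8\lambda\rceil$ sample points we can simulate $S_\lambda$, except with probability at most $1/8$. So \eqref{success} holds. For $\cP$ we have $n\le W^4K/\log K$, which together with Lemma~\ref{net} gives \eqref{mainP}. For $\cU$ we have $9T\le K^{1/(96W)}$, so $n\le K^{1-1/(96W)}\le K^{1-1/\Xi_+}$.
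\end{proof}

\subsection{Cup products and independent sets}

We turn to the lower bound. For a subspace $W\subset H^1(X;\Q)$, let $W^2\subset H^2(X;\Q)$ be the span of the cup products of its elements. Define
\[
\phi(X)=\max_W\ (\dim W-\dim W^2).
\]

\begin{lemma}\label{lipschitz}
$|\phi(X)-\phi(Y)|\le\dc(X,Y)$.
\end{lemma}

\begin{proof}
We may assume that $Y$ is $X$ with one cell attached. Let $r_j:H^j(Y;\Q)\to H^j(X;\Q)$ be restriction. The exact sequence of the pair gives $\dim\ker r_1\le1$ and $\dim\operatorname{coker}r_1+\dim\ker r_2\le1$. For $W\subset H^1(Y;\Q)$ we have $\dim r_1W\ge\dim W-1$ and $(r_1W)^2=r_2(W^2)$. So $\phi(X)\ge\phi(Y)-1$. For $W\subset H^1(X;\Q)$, the space $W'=r_1^{-1}W$ has dimension at least $\dim W-\dim\operatorname{coker}r_1$, and $\dim(W')^2\le\dim W^2+\dim\ker r_2$. So $\phi(Y)\ge\phi(X)-1$.
\end{proof}

Let $\Gamma$ be a connected simple graph. We call its vertices \emph{nodes}. For a node $v$, let $\Sigma_v$ be a sphere with $\deg v+1$ open discs removed, and call $\Sigma_v\times S^1$ its \emph{block}. Assign one boundary torus to each edge at $v$ and call it a \emph{port}. One boundary torus stays free. For each edge, join its two ports by a \emph{neck} $S^1\times S^1\times[0,1]$, exchanging the two circle factors. The result $M(\Gamma)$ is a compact connected $3$-manifold with boundary, a flip manifold in the sense of~\cite{KL}.

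Let $\alpha(\Gamma)$ be the independence number. The link between independent sets and isotropic subspaces that underlies the next lemma appears in~\cite{Bei}.

\begin{lemma}\label{cup}
The groups $H_*(M(\Gamma);\Z)$ depend only on the numbers of nodes and edges, and $\phi(M(\Gamma))=b_1(\Gamma)+\alpha(\Gamma)$.
\end{lemma}

\begin{proof}
The first homology of the block of $v$ is free on the fiber class $f_v$ and the boundary circles $c_{v,e}$ of $\Sigma_v$ at the ports. Its second homology is free on the ports. In the Mayer--Vietoris sequence, the two generators of $H_1$ of the neck of $e=vw$ map to $f_v-c_{w,e}$ and $c_{v,e}-f_w$. The resulting map is injective, and its cokernel is free on the $f_v$. Hence $H_1(M(\Gamma))\cong\bigoplus_v\Z f_v\oplus H_1(\Gamma)$, and $H_2(M(\Gamma))$ is free on the neck tori. Also $H_3=0$. This proves the first claim.

The map $a\mapsto(a_v)=(a(f_v))$ sends $H^1(M(\Gamma);\Q)$ onto the space of functions on nodes, with kernel of dimension $b_1(\Gamma)$. On the torus of $vw$, the class $a\smile a'$ takes the value $\pm(a_va'_w-a_wa'_v)$. The kernel does not affect products. So it remains to show that $\max(\dim W-\dim W^2)=\alpha(\Gamma)$ over spaces $W$ of functions on nodes, with this product.

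The functions supported on an independent set have $W^2=0$, which gives one inequality. For the other, order the nodes and take an echelon basis $(a^i)_{i\in I}$ of $W$, where $I$ is a set of nodes, $a^i_i=1$, and $a^i_v=0$ for $v<i$. Let $ij$ be an edge with $i<j$ in $I$. Up to sign, $a^i\smile a^j$ is $1$ on $ij$. It vanishes on an edge $vw$ with $v<w$ unless $v\ge i$ and $w\ge j$. These products are therefore linearly independent. If $I$ spans $e(I)$ edges, then $\dim W-\dim W^2\le|I|-e(I)\le\alpha(\Gamma)$, since deleting one end of each such edge leaves an independent set.
\end{proof}

\subsection{A system of equations}

Let $d\ge1$ and $q\ge2d+1$ be integers, let $\ell\ge10^{12}$ be an odd power of $2$, and put
\[
s=(\ell d)^{d/2},\qquad \mathbb G=\Z_q\times\Z_{2d+1}^{\,d-1}\times\Z_\ell^{\,d},\qquad U=\{0,1\}^d\times\Z_\ell^{\,d}\subset\mathbb G .
\]
Since $|U|$ is a square, a fixed power of the Margulis--Gabber--Galil graph \cite[Theorem 8.2]{HLW} gives a regular multigraph on $U$ whose walk operator $\mathsf B$ satisfies $\|\mathsf B-\Pi\|\le10^{-3}$. Here $\Pi$ is averaging over $U$. Its degree is an absolute constant and a power of $8$. Let $\Delta\ge200$ be the square of this degree.

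Let $G$ be the following bipartite multigraph on a left and a right copy of $\mathbb G\times U$. For each $g\in\mathbb G$ and each two-step walk $u,u',u''$ in the expander, join the left vertex $(g,u)$ to the right vertex $(g+u',u'')$. Then $G$ is $\Delta$-regular. Let $m$ be its number of vertices and $E$ its set of edges. The number $m$ is proportional to $q$, and $m\le s^6$ when $q=2d+1$.

Put $r=\Delta/16$. Choose $a_1,\dots,a_\Delta\in\F_2^r$ so that any $\lfloor\Delta/200\rfloor$ of them are linearly independent. A greedy choice works, since $\sum_{i\le\Delta/200}\binom\Delta i<2^r$. At each vertex $v$, assign these vectors bijectively to the incident edges, and write $a_{v,e}$ for the vector of $e$. With unknowns $x_v\in\F_2^r$, define
\[
L_e(x)=\langle a_{v,e},x_v\rangle+\langle a_{w,e},x_w\rangle\qquad(e=vw\in E).
\]
These are $|E|=m\Delta/2$ linear forms in $|E|/8$ binary unknowns. For $b\in\F_2^E$, let $\unsat(b)$ be the least number of the equations $L_e(x)=b_e$ that an assignment $x$ violates.

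\begin{lemma}\label{code}
The graph $G$ is connected. Every set of edges whose forms are linearly dependent contains a connected set of more than $s$ edges.
\end{lemma}

\begin{proof}
On functions on $\mathbb G\times U$, let $\mathsf B$ and $\Pi$ act in the second variable, and put $\mathsf Sf(g,u)=f(g+u,u)$. Averaging over the right neighbors of a left vertex is the operator $\mathsf Z=\mathsf{BSB}$. If $f$ is the indicator of the right part of a component, then $\|\mathsf Zf\|=\|f\|$. This forces both $f$ and $\mathsf Sf$ to be independent of $u$. Since $U$ contains $0$ and generates $\mathbb G$, the function $f$ is constant. So $G$ is connected.

For $\psi$ on $\mathbb G$, let $\mathsf A\psi(g)$ be the average of $\psi(g+u)$ over $u\in U$. The operator $(\mathsf A^*\mathsf A)^d$ is convolution with the product of $d$ centered binomial laws on $\{-d,\dots,d\}$ and the uniform law on $\Z_\ell^d$. As $\binom{2d}d4^{-d}\le d^{-1/2}$, its entries are at most $(\ell\sqrt d)^{-d}$. If $\|\psi\|=1$ and $\psi$ is supported on at most $s$ points, Jensen's inequality gives
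\[
\|\mathsf A\psi\|^2\le\langle\psi,(\mathsf A^*\mathsf A)^d\psi\rangle^{1/d}\le\frac{\|\psi\|_1^{2/d}}{\ell\sqrt d}\le\frac{s^{1/d}}{\ell\sqrt d}=\ell^{-1/2}\le10^{-6}.
\]
Now $\|\mathsf Z-\Pi\mathsf S\Pi\|\le2\cdot10^{-3}$, and $\Pi\mathsf S\Pi f=\mathsf A\Pi f$. So $\|\mathsf Zf\|\le3\cdot10^{-3}\|f\|$ whenever $f$ is supported on at most $s$ points.

Let $F$ be a minimal dependent set of edges. Then $\sum_{e\in F}L_e=0$, and $F$ is connected, because different components involve different unknowns. At every vertex that $F$ touches, the vectors $a_{v,e}$ with $e\in F$ sum to zero, so there are more than $\Delta/200$ of them. Let $I$ and $I'$ be the sets of left and right vertices touched. If $|I'|\le s$, then
\[
\frac{\Delta}{200}\sqrt{|I||I'|}\le|F|\le\Delta\langle1_I,\mathsf Z1_{I'}\rangle\le\frac{3\Delta}{1000}\sqrt{|I||I'|},
\]
which is impossible. So $|F|\ge|I'|>s$.
\end{proof}

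We convert the equations into a conflict graph, in the manner of~\cite{FGLSS}. Let $H$ be obtained from $G$ by replacing each edge $e=vw$ with a path $v,e_0,e_1,\dots,e_\ell,w$. For $\sigma=(\sigma_{e,j})\in\F_2^{E\times\{1,\dots,\ell\}}$, define $\Gamma_\sigma$ as follows. Over a vertex $v$ of $G$ place nodes $(v,x)$ with $x\in\F_2^r$. Over $e_j$ place nodes $(e_j,z)$ with $z\in\F_2$. Join
\begin{itemize}
\item any two nodes over the same vertex of $H$;
\item $(v,x)$ to $(e_0,z)$ if $z\ne\langle a_{v,e},x\rangle$, and $(w,x)$ to $(e_\ell,z)$ if $z\ne\langle a_{w,e},x\rangle$;
\item $(e_{j-1},z)$ to $(e_j,z')$ if $z+z'\ne\sigma_{e,j}$.
\end{itemize}
The graph $\Gamma_\sigma$ is connected. Its degrees are bounded by an absolute constant and do not depend on $\sigma$. Put $M_\sigma=M(\Gamma_\sigma)$ and $\bar\sigma_e=\sum_j\sigma_{e,j}$. We call the pair of necks over $e_{j-1}e_j$ a \emph{switch}.

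\begin{lemma}\label{gap}
All the $M_\sigma$ have the same integral homology groups. There is a number $\phi_0$, independent of $\sigma$, with
\[
\unsat(\bar\sigma)/\Delta\ \le\ \phi_0-\phi(M_\sigma)\ \le\ \unsat(\bar\sigma).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{cup}, and let $\phi_0$ be $b_1(\Gamma_\sigma)$ plus the number of vertices of $H$. An independent set has at most one node over each vertex of $H$, so $\phi_0-\phi(M_\sigma)$ is the least number of vertices that it omits. Given $x$, take the nodes $(v,x_v)$ and propagate the forced values along each path from $e_0$. Only $e_\ell$ may have to be omitted, and only if $L_e(x)\ne\bar\sigma_e$. Conversely, an independent set defines an assignment $x$, with arbitrary values at omitted vertices. It satisfies every equation whose path has no omitted vertex, and a vertex lies on at most $\Delta$ paths.
\end{proof}

\subsection{Embedding the manifolds}

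Give the edges of $H$ length one, and let $d_H$ be the path metric.

\begin{lemma}\label{coarse}
There is a $50$-Lipschitz map $\eta:H\to\R^{8d+2\Delta+1}$, linear on each edge, such that $\|\eta(p)-\eta(p')\|\le1$ implies $d_H(p,p')\le1$.
\end{lemma}

\begin{proof}
For a vertex $v=(g,u)$ of $G$, let $g_1,\dots,g_d$ be the first $d$ coordinates of $g$, with moduli $q_1,\dots,q_d$. Put
\[
\theta_v=\Big(\frac{q_k}{2\pi\sqrt d}\,e^{2\pi ig_k/q_k}\Big)_{k\le d}\in\R^{2d}.
\]
Adjacent vertices satisfy $\|\theta_v-\theta_w\|\le1$. If $\|\theta_v-\theta_{v'}\|\le3$, the cyclic differences of these $d$ coordinates form an integer vector of Euclidean norm at most $\frac{3\pi}2\sqrt d$, and hence of $\ell^1$-norm at most $5d$. There are at most $2^d\binom{6d}d\le2^{7d}$ such vectors. So, given $v$, there are at most $2\cdot2^{7d}\ell^d|U|\le\ell^{3d}$ such $v'$. The ball $B_\ell(0)\subset\R^{3d}$ contains $\ell^{3d}$ points at mutual distances at least $1$. We can therefore choose $\beta_v\in B_\ell(0)$ greedily so that $\|\beta_v-\beta_{v'}\|\ge1$ whenever $v\ne v'$ and $\|\theta_v-\theta_{v'}\|\le3$.

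Color the edges of $G$ properly with $2\Delta$ colors, and let $\gamma_e\in\R^{2\Delta}$ be the basis vector of the color of $e$. Parametrize the path of $e=vw$ at constant speed by $t\in[0,1]$, starting from the left end $v$. Put
\[
\eta(e,t)=10\,\big((1-t)\theta_v+t\theta_w,\ (1-t)\beta_v,\ t\beta_w,\ \ell t,\ \ell\min\{t,1-t\}\gamma_e\big).
\]
This is well defined at the vertices of $G$ and is $50$-Lipschitz. It is linear on edges of $H$, since $\ell+2$ is even.

Suppose $\|\eta(e,t)-\eta(e',t')\|\le1$, with $e'=v'w'$. By symmetry assume $t\le1/2$. The fourth component gives $\ell|t-t'|\le1/10$. The first gives $\|\theta_v-\theta_{v'}\|\le3$. The second gives $(1-t)\|\beta_v-\beta_{v'}\|\le1/5$. So $v=v'$. If $e=e'$, the distance in $H$ is at most $(\ell+2)|t-t'|\le1$. Otherwise $\gamma_e\ne\gamma_{e'}$, so $\ell t\le1/10$ and $\ell t'\le1/5$. The distance is then at most $(\ell+2)(t+t')\le1$.
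\end{proof}

\begin{lemma}\label{embed}
There are $0<c_0\le C_0$, depending only on $\rho$, such that for $N\ge8d+C_0$ the $M_\sigma$ have smooth embeddings in $\R^N$ with the following properties.
\begin{enumerate}
\item $\reach(M_\sigma)\ge\tau_\rho$ and $\reach(\partial M_\sigma)\ge\tau_\rho$.
\item $c_0\le\vol(M_\sigma\cap B_1(x))\le C_0$ for $x\in M_\sigma$, and $c_0m\ell\le\vol(M_\sigma)\le C_0m\ell$.
\item The complement of the switches does not depend on $\sigma$. The switch over $e_{j-1}e_j$ depends only on $\sigma_{e,j}$. Its volume is the same for both values and is at most $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The union of a block and its necks is a copy of one of finitely many model manifolds, one for each degree. Fix a smooth embedding $\iota$ of each model in $\R^3$, and a metric on each model that is the standard product metric on the necks. These metrics define a path metric $d_M$ on $M_\sigma$. Assign ports independently of $\sigma$, with one port of a node reserved for each adjacent switch. The two nodes over $e_j$ have equal degrees, because the vectors $a_i$ are nonzero. We let them use the same port of their model for a given switch.

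Fix a smooth $\chi:[0,1]\to[0,1]$ with $\chi=1$ near $0$ and $\chi(t)+\chi(1-t)=1$. For a node $\nu$, let $\chi_\nu$ be $1$ on its block, $\chi(t)$ on its necks with $t$ measured from the block, and $0$ elsewhere. These functions form a smooth partition of unity. Let $\psi_\nu=\chi_\nu\cdot(1,\iota):M_\sigma\to\R^4$, extended by zero. Let $p:M_\sigma\to H$ send $x$ to the convex combination, with weights $\chi_\nu(x)$, of the vertices below the nodes $\nu$.

Color the nodes, independently of $\sigma$ and with a bounded number of colors, so that distinct nodes over vertices at distance at most $3$ in $H$ have different colors. Take one copy of $\R^4$ for each color. Let $\Phi_0$ be the sum of the $\psi_\nu$, each placed in the copy of its color, and put $\Phi=(\Phi_0,\eta\circ p)$. This is a smooth map into a space of dimension $8d+O(1)$.

Fix finite atlases of the models, with balls and half-balls as domains. In these charts the first and second derivatives of $\Phi$ are bounded by an absolute constant. We claim that, for an absolute $c>0$,
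\begin{equation}\label{bilip}
\|\Phi(x)-\Phi(y)\|\ge c\min\{1,d_M(x,y)\}.
\end{equation}
We may assume that the left side is less than $1/4$. Then $d_H(p(x),p(y))\le1$ by Lemma~\ref{coarse}. So the nodes whose functions $\chi_\nu$ are positive at $x$ or $y$ have distinct colors. Choose $\nu$ with $\chi_\nu(x)\ge1/2$. Then $\|\psi_\nu(x)-\psi_\nu(y)\|\le\|\Phi(x)-\Phi(y)\|$, and in particular $\chi_\nu(y)\ge1/4$. Dividing by the first coordinate gives $\|\iota(x)-\iota(y)\|\le C\|\Phi(x)-\Phi(y)\|$. Since $\iota$ embeds a compact connected model, \eqref{bilip} follows.

So $\Phi$ is an embedding. If $\Phi(x)$ and $\Phi(y)$ are closer than a small absolute constant, then $x$ and $y$ lie in one convex chart. The vector $d\Phi_x(y-x)$ is in the tangent cone at $\Phi(x)$. By Taylor's theorem and \eqref{bilip}, it is within $C\|\Phi(y)-\Phi(x)\|^2$ of $\Phi(y)-\Phi(x)$. For pairs farther apart, the zero vector gives the same bound. By \eqref{federer}, the reach is at least an absolute constant. The same argument applies to the boundary.

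Now dilate by a large constant depending on $\rho$. This gives (1), and (2) follows from \eqref{bilip} and the derivative bounds. The first two claims of (3) hold by construction. The four possible necks of a switch differ only by permutations of the copies of $\R^4$, so their volumes are equal.
\end{proof}

\subsection{Indistinguishability}

We now choose the parameters. Let $K$ and $N$ be large and $\eps$ small, and assume for the moment that $\eps\ge K^{-1/10}$. Put $c_1=c_0/(1000C_0)$. Let $\ell$ be the largest odd power of $2$ not exceeding $c_1/(40\eps)$. Let $d$ be the least positive integer with $(\ell d)^{d/2}\ge\log K$, or $\lfloor(N-C_0)/8\rfloor$ if that is smaller.

Either $d=1$ and $s=\sqrt\ell$, or $s\le(\ell(d-1))^{2(d-1)}<(\log K)^4$. In both cases $s^6\ell\le K^{1/2}$. So we can choose $q$ with $c_1K\le m\ell\le2c_1K$. Then
\begin{equation}\label{sizes}
c_0c_1K\le\vol(M_\sigma)\le c_0K/500,\qquad m\ge40\eps K,\qquad|E|\le K .
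\end{equation}
For $D\ge\max\{(8\rho+9)^3,\,C_0/(c_0c_1)\}$, Lemma~\ref{embed} and Section~\ref{sec:spaces} show that the uniform measure on each $M_\sigma$ belongs to $\cU$.

An \emph{encoding} turns a bit $b_e$ into random values $\sigma_{e,1},\dots,\sigma_{e,\ell}$ and a random weight $\omega_e\ge1$, independently for each $e\in E$. For both values of $b_e$ we require
\begin{equation}\label{encoding}
\Pr(\bar\sigma_e\ne b_e)\le1/(1000\Delta),\qquad\E\,\omega_e\le5 .
\end{equation}
The \emph{weighted volume} on $M_\sigma$ has density $\omega_e$ on the first switch of $e$, and density $1$ elsewhere. Let $P_{\sigma,\omega}$ be its normalization. Consider a Poisson process whose intensity is $y$ times the weighted volume, and let $O_e$ be its part on the switches of $e$.

\begin{lemma}\label{testing}
Suppose that, for every $e$, the laws of $O_e$ given $b_e=0$ and given $b_e=1$ are at total variation distance at most $p_*:=K^{-2/s}/(6\Delta)$. Then an estimator that satisfies \eqref{success} for all $P_{\sigma,\omega}\in\cP$ produced by the encoding needs more than $c_0c_1yK/100$ points.
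\end{lemma}

\begin{proof}
We compare two hypotheses. Under the \emph{planted} one, $b_e=L_e(x)$ for a uniformly random $x$. Under the \emph{null} one, $b$ is uniform in $\F_2^E$.

Write the law of $O_e$ given $b_e$ as $(1-p_*)\pi_e+p_*\pi_{e,b_e}$, where the probability measure $\pi_e$ does not depend on $b_e$. Let $F$ be the random set of edges that use the second term. It is independent of $b$. Given $F$, the process depends on $b$ only through its restriction to $F$. If the forms in $F$ are linearly independent, this restriction is uniform under both hypotheses. In a graph of degree $\Delta$, at most $(6\Delta)^k$ connected sets of $k$ edges contain a given edge. By Lemma~\ref{code}, the total variation distance between the two laws of the process is at most
\begin{equation}\label{tv}
|E|\,(6\Delta p_*)^{\lceil s\rceil}\le1/K .
\end{equation}

Suppose that an estimator succeeds with $n\le c_0c_1yK/100$ points. By \eqref{encoding} and Markov's inequality, each of the following fails with probability at most $0.01$:
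\begin{itemize}
\item the total weighted volume is at most $500\vol(M_\sigma)$, so that $P_{\sigma,\omega}\in\cP$ by \eqref{sizes};
\item $\bar\sigma$ and $b$ differ in at most $|E|/(10\Delta)=m/20$ places.
\end{itemize}
Under the null hypothesis, Hoeffding's inequality gives $\Pr(\unsat(b)\le|E|/4)\le2^{|E|/8}e^{-|E|/8}\le0.01$. Outside these failures, $\unsat(\bar\sigma)\le m/20$ in the planted case and $\unsat(\bar\sigma)\ge|E|/5$ in the null case. By Lemma~\ref{gap}, $\phi(M_\sigma)\ge\phi_0-m/20$ in the first case and $\phi(M_\sigma)\le\phi_0-m/10$ in the second.

The number of Poisson points has mean at least $100n$. By Chebyshev's inequality it is less than $n$ with probability at most $0.02$. Otherwise choose $n$ of the points at random. Given $(\sigma,\omega)$, they are independent with law $P_{\sigma,\omega}$. Run the estimator, and answer ``planted'' if $\phi(\widehat X)>\phi_0-3m/40$. By Lemma~\ref{lipschitz} and $\eps K\le m/40$, this test is correct with probability at least $0.7$ under each hypothesis. That contradicts \eqref{tv}.
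\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The family consists of the manifolds $M_\sigma$. We apply Lemma~\ref{testing} to two encodings.

\emph{First encoding.} Let $\omega_e=1$, and let $(\sigma_{e,j})_j$ be uniform subject to $\bar\sigma_e=b_e$. All the resulting measures are uniform. The set of switches that receive points is independent of $\sigma$, by Lemma~\ref{embed}(3). Any proper subset of the bits $\sigma_{e,j}$ is uniform whatever $b_e$ is. So the distance between the two laws of $O_e$ is at most $(1-e^{-C_0y})^\ell$.

For $C_0y=p_*$ this is at most $p_*$. For $C_0y=\frac12\log\ell$ it is at most $e^{-\sqrt\ell}$, which is at most $p_*$ if $s\ge\log K$, since $\ell$ is large. Hence, for uniform measures, an estimator needs
\begin{equation}\label{lbU}
n\ge cK^{1-2/s}\ \text{ always},\qquad n\ge cK\log\ell\ \text{ if }s\ge\log K .
\end{equation}

\emph{Second encoding.} Assume $s<\log K$. We match moments, following the method of~\cite{WY}. Put $a=4000\Delta$ and $k=\lceil2\log(1/p_*)\rceil\le C\log K/s$. Let $t_0,\dots,t_k$ be the extremal points of the Chebyshev polynomial $T_k$ transported to $[a,a(1+k^2)]$. Let $l_0,\dots,l_k$ be the values at $1$ of the corresponding Lagrange polynomials. Their signs alternate, so $\sum_j|l_j|\le T_k(1+2/k^2)\le\cosh2<4$. The signed measure
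\[
\gamma=\delta_1-\sum_j\frac{l_j}{t_j}\,\delta_{t_j}
\]
satisfies $\int t^i\,d\gamma=0$ for $1\le i\le k$. Its total variation $\|\gamma\|$ is at least $1$, its negative part has mass at most $4/a$, and $\int t\,d|\gamma|\le5$.

Draw $\omega_e$ from $|\gamma|/\|\gamma\|$. Put $\sigma_{e,1}=b_e$ if $\omega_e$ is a positive atom of $\gamma$, and $\sigma_{e,1}=b_e+1$ otherwise. Put $\sigma_{e,j}=0$ for $j\ge2$. Then \eqref{encoding} holds. Take $y=1/(24C_0ak)$, and let $y'$ be $y$ times the volume of the first switch. Then $y't\le k/12$ on the support of $\gamma$.

The law of $O_e$ is determined by the joint law of the number $i$ of points on the first switch and, when $i\ge1$, the value $\sigma_{e,1}$. The probability that $i=0$ does not depend on $b_e$. So the distance between the two laws is at most
\[
\frac1{\|\gamma\|}\sum_{i\ge1}\Big|\int e^{-y't}\frac{(y't)^i}{i!}\,d\gamma(t)\Big|
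\le\sum_{j>k}\frac{(k/6)^j}{j!}\le e^{-k}e^{ek/6}\le e^{-k/2}\le p_* .
\]
For the first inequality we expanded the exponential and used that the terms of degrees $1,\dots,k$ integrate to zero. Hence, for measures in $\cP$, an estimator needs
\begin{equation}\label{lbP}
n\ge cKs/\log K\quad\text{if }s<\log K .
\end{equation}

\emph{Conclusion.} We have $\log\ell\ge c\log(1/\eps)$. If $s\ge\log K$, the second bound in \eqref{lbU} implies both claims. If $s<\log K$, then $d=\lfloor(N-C_0)/8\rfloor\ge N/16$ and $\ell d\ge(N/\eps)^{1/2}$. So $\Xi:=\sqrt s$ satisfies $\Xi\ge\Xi_-$, and also $\Xi\ge\ell^{1/4}\ge\log\ell$. Now \eqref{lbP} gives $n\ge cK\log\ell\cdot\Xi_-/\log K$, which proves \eqref{mainP}. Since $\log K>\Xi^2$,
\[
K^{1-2/s}\ge K^{1-1/\Xi}K^{1/(2\Xi)}\ge K^{1-1/\Xi}e^{\Xi/2}\ge K^{1-1/\Xi_-}\log\ell ,
\]
so \eqref{lbU} proves \eqref{mainU}.

Finally let $1/K\le\eps<K^{-1/10}$, and use the family built for the accuracy $K^{-1/10}$. For that family $s\ge\sqrt\ell\ge\log K$. So even this lower accuracy needs $cK\log K\ge cK\log(1/\eps)$ points.
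\end{proof}

Theorems \ref{upper} and \ref{lower} together give Theorem~\ref{main}.

\section{Discussions}\label{sec:discussions}

Exact recovery of the homotopy type has a cost that does not grow with the ambient dimension. We have shown that approximate recovery behaves differently. A low-dimensional ambient space forces the topology to break into small pieces, and their census can be predicted from a sparse sample. A few more dimensions make room for cup products that no sparse sample can detect. We close with three questions.

First, the exponents in $\Xi_-$ and $\Xi_+$ differ by a constant factor, and our lower bounds need $N$ to exceed a large constant. The sharp dependence on $\eps$ for solids in $\R^3$ is not settled here.

Second, the sublinear estimators need to know $K$, and as written they sum over subsets of the sample. With our constants they improve on a union of balls only for very large $K$, so we report no experiments. An efficient version would be of interest.

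Third, our samples lie exactly on the space. We do not know how noise changes the critical dimension.

\end{document}
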